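\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hx}{\mathcal{H}_x}
\newcommand{\Hy}{\mathcal{H}_y}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent[\textbf{#1}]\ }

\title{A Short Proof of the Excess-Risk Bound\\ for Output Embedding Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output Embedding Learning predicts a structured object by kernel ridge regression in an output feature space, followed by projection on a subspace fitted to the regression and to unlabeled outputs. Brogat-Motte, Rudi, Brouard, Rousu and d'Alch\'e-Buc bounded its excess risk through a spectral comparison of an empirical mixed covariance operator with its population version. We give a short proof of their theorem that makes no such comparison. It uses the optimality of the learned projection, one weighted Cauchy--Schwarz inequality, and Bernstein's inequality for vectors in a Hilbert space. The ridge regression estimates are proved along the way, and the original constants and confidence level are recovered. We also make explicit a normalization of the output kernel that the original statement omits, and show that the statement fails without it.
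\end{abstract}

\section{INTRODUCTION}

Label sets, rankings and molecules can all be predicted by one recipe: map the outputs into a Hilbert space, run a least-squares regression there, and decode the result \citep{weston2003,brouard2016}. The excess risk of the decoded predictor is then controlled by the $L^2$ error of the regression \citep{ciliberto2016}. Output Embedding Learning (OEL), due to \citet{oel}, projects the regression on a learned subspace of dimension $p$, which makes decoding cheaper. The main result of that paper, its Theorem~3.3, says that the projection adds only $O(p^{(1-r)/2})$ to the $L^2$ error when a mixed output covariance $M_c$ has eigenvalues of order $j^{-r}$.

The original proof follows the subspace learning analysis of \citet{rudi2013}. It compares regularized versions of $M_c$ and of its estimate in operator norm, and deduces a bound on an empirical eigenvalue. This takes a noncommutative Bernstein inequality, a seven-term expansion of the covariance of the fitted values, and an operator-norm error bound for the ridge coefficients. The $L^2$ ridge bound is imported from \citet{ciliberto2016}. A later study of the fully supervised case, under additional regularity assumptions, uses similar tools \citep{brogat2022}. \citet{rudi2013} point out that Bernstein's inequality for vectors would simplify their argument, but would reduce the range of $p$ from about $m^{1/r}$ to $m^{1/(r+1)}$, where $m$ is the sample size.

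Another line of work treats PCA as empirical risk minimization. \citet{blanchard2007} obtain fast rates and a relative bound by localizing an empirical process. \citet[Proposition~2.2]{reiss2020} apply Cauchy--Schwarz to the basic inequality of risk minimization, which gives either a slow rate or a fast rate depending on a spectral gap. Their sharper results, and those of \citet{milbradt2019}, use weighted covariance deviations, projector calculus and sub-Gaussian assumptions. Our argument is closest to that Proposition~2.2. We insert in it a regularized covariance as a weight on one side only, a device familiar from ridge regression \citep{caponnetto2007}. Bernstein's inequality for vectors then covers the whole range of $p$.

This note makes three contributions:
\begin{itemize}
\item We prove the OEL theorem with its original constants. The only concentration result we cite is Bernstein's inequality for vectors, and we cite no result on PCA or ridge regression.
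\item We show that the restriction on $p$ must depend on the scale of the output kernel (Remark~\ref{rem:Q}).
\item We obtain from the same proof a bound valid for every $p$ (Corollary~\ref{cor}).
\end{itemize}

\section{OUTPUT EMBEDDING LEARNING}

\paragraph{Notations:} Let $\rho$ be the law of $(X,Y)$ on $\mathcal X\times\mathcal Y$. The input and output kernels have measurable feature maps $\phi:\mathcal X\to\Hx$ and $\psi:\mathcal Y\to\Hy$ into separable Hilbert spaces, with finite bounds $\kappa=\sup_x\|\phi(x)\|$ and $Q=\sup_y\|\psi(y)\|>0$.\footnote{The original statement prints $\kappa^2$ for $\sup_x\|\phi(x)\|$. We follow the standard convention, which is the one its proof uses.} The set $\mathcal Y$ need not be finite. The regression function is $h(x)=\E[\psi(Y)\mid X=x]$, so $\|h(X)\|\le Q$ almost surely. We observe an i.i.d.\ sample $(x_i,y_i)_{i\le n}$ from $\rho$ and i.i.d.\ copies $(y'_j)_{j\le m}$ of $Y$. The two samples may depend on each other. For $f:\mathcal X\to\Hy$ we write
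\[
\|f\|_\rho^2=\E\|f(X)\|^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n\|f(x_i)\|^2 .
\]
Projections are orthogonal, $P^\perp=I-P$, and $(v\otimes w)z=\langle w,z\rangle v$.

\paragraph{Kernel ridge regression:} Let $\Sigma=\E[\phi(X)\otimes\phi(X)]$ and $\Sigma_n=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$. The ridge estimator with parameter $\lambda>0$ is
\[
\hat h(x)=\sum_{i=1}^n\alpha_i(x)\psi(y_i),\qquad
\alpha_i(x)=\tfrac1n\langle\phi(x_i),(\Sigma_n+\lambda)^{-1}\phi(x)\rangle .
\]

\paragraph{OEL estimator:} Fix $c\in[0,1]$ and put
\[
W=(1-c)\,\E[\psi(Y)\otimes\psi(Y)],\qquad W_m=\frac{1-c}{m}\sum_{j=1}^m\psi(y'_j)\otimes\psi(y'_j).
\]
For $p\ge1$, let $\hat P$ be any minimizer, among projections of rank $p$ on $\Hy$, of
\begin{equation}\label{eq:obj}
c\,\|P^\perp\hat h\|_n^2+\tr(P^\perp W_m).
\end{equation}
The OEL estimator of $h$ is $\hat P\hat h$. In the notation of \citet{oel}, $\hat P=\hat G^*\hat G$, $\hat P\hat h=\tilde g\circ\hat h_g$ and $h=h^*_\psi$.

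\section{THEORETICAL ANALYSIS}

We start as \citet{oel} do. The triangle inequality gives
\begin{equation}\label{eq:split}
\|\hat P\hat h-h\|_\rho\le\underbrace{\|\hat h-h\|_\rho}_{\text{regression}}+\underbrace{\|\hat P^\perp h\|_\rho}_{\text{reconstruction}} .
\end{equation}
Let $M_c=c\,\E[h(X)\otimes h(X)]+W$. By Jensen's inequality $\|P^\perp h\|_\rho^2\le\E\|P^\perp\psi(Y)\|^2$, and therefore
\begin{equation}\label{eq:jensen}
\|P^\perp h\|_\rho\le\mathcal E(P):=\sqrt{c\,\|P^\perp h\|_\rho^2+\tr(P^\perp W)}=\sqrt{\tr(P^\perp M_c)} .
\end{equation}

From here the two proofs differ. We work with a criterion halfway between \eqref{eq:obj} and \eqref{eq:jensen}, whose supervised part is empirical and whose unsupervised part is not:
\[
F(P)=\sqrt{c\,\|P^\perp\hat h\|_n^2+\tr(P^\perp W)} .
\]
Because of the square roots, $F$ and $\mathcal E$ can be compared by the triangle inequality. It then remains to see that $\hat P$ nearly minimizes $F$. Write $M_c=\sum_j\sigma_j\,e_j\otimes e_j$ with $(e_j)$ orthonormal, and let $P_*$ project on the span of $e_1,\dots,e_p$. Throughout, $0<\delta<1/4$, since a confidence level $1-4\delta$ says nothing otherwise. Set
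\[
\ell=\log\frac2\delta>2,\qquad \tau=\frac{(1-c)Q^2\ell}{m},\qquad \eps_p=\Big(p\tau+\sum_{j>p}\sigma_j\Big)^{1/2}.
\]

\begin{lemma}[Subspace estimation]\label{lem:sub}
With probability at least $1-\delta$, for all $p$, we have $F(\hat P)\le F(P_*)+3\eps_p$.
\end{lemma}

This lemma uses no property of $\hat h$ and no condition on the spectrum. For the theorem we take the two assumptions of the original paper.

\medskip
\noindent\textbf{Assumption 1.} \emph{For some $r>1$ and $0<\omega\le\Omega$, we have $\omega j^{-r}\le\sigma_j\le\Omega j^{-r}$ for all $j$.}

\medskip
\noindent\textbf{Assumption 2.} \emph{We have $h=H\phi$ for an operator $H:\Hx\to\Hy$ with $R:=\|H\|_{\HS}<\infty$.}

\begin{theorem}[Excess-risk bound of \citealp{oel}]\label{thm}
Let Assumptions 1 and 2 hold and let $0<\lambda\le\kappa^2$. Put $u_n=4\kappa^2\ell/\sqrt n$ and let $t_n\ge10R^2u_n$. With probability at least $1-4\delta$, every $p$ such that
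\begin{equation}\label{eq:cond}
p^r\le\min\left\{\frac{\omega m}{9(1-c)Q^2\log(m/\delta)},\ \frac{\omega}{8c\,t_n}\right\}
\end{equation}
satisfies
\begin{equation}\label{eq:main}
\|\hat P\hat h-h\|_\rho\le C\,\frac{Q+R}{\sqrt{\lambda n}}\log^2\frac{10}\delta+R\sqrt\lambda+\sqrt{\frac{\Omega q_r}{p^{r-1}}},
\end{equation}
where $C=4\kappa\big(1+(4\kappa^2/\sqrt{\lambda n})^{1/2}\big)$ and $q_r=36\,\Gamma(1-\frac1r)\Gamma(1+\frac1r)\Gamma(\frac1r)$. A fraction with denominator zero is read as $+\infty$.
\end{theorem}

The conclusion \eqref{eq:main} is the original one. The original $t_n$ is five times a maximum of five terms, one of which is $2R^2u_n$, so it is an admissible choice. The other four terms are not needed, and neither is the lower bound on $\sigma_j$.

The factor $Q^2$ in \eqref{eq:cond} is absent from the original statement. Its proof relies on a result of \citet{rudi2013} for data in the unit ball, that is, for $Q\le1$. In that case the printed condition implies \eqref{eq:cond}, so Theorem~\ref{thm} contains the printed statement. For unrestricted $Q$ the printed statement is false, as Remark~\ref{rem:Q} shows.

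Condition \eqref{eq:cond} enters only in the last step of our proof. Omitting that step gives the following.

\begin{corollary}\label{cor}
Let Assumptions 1 and 2 hold and let $\lambda=\kappa^2/\sqrt n$. With probability at least $1-4\delta$, for all $p$,
\[
\|\hat P\hat h-h\|_\rho=O\Big(n^{-1/4}+p^{(1-r)/2}+\sqrt{(1-c)p/m}\Big),
\]
with a constant depending only on $\kappa,Q,R,\Omega,r,\delta$.
\end{corollary}

Taking $p\asymp n^{1/(2r)}$ and $m\ge n$ gives the rate $n^{-(1-1/r)/4}$ of \citet{oel}. Taking $p\asymp n^{1/(2r-2)}$ and $m\ge(1-c)p\sqrt n$ gives $n^{-1/4}$.

\begin{remark}[The scale of the outputs matters]\label{rem:Q}
Take $c=0$, $m=p=2$, $\delta=1/20$, $\lambda=n^{-1/2}$ and $r\ge2$. Let $\mathcal X$ be one point, with $\phi=1$. Let $\psi(Y)$ equal $Qe_1$ with probability $1/2$, and otherwise $Q\sum_{j\ge2}\pm j^{-r/2}e_j$ with independent uniform signs. Then $h=Qe_1/2$, and both assumptions hold with $\omega=\Omega=Q^2/2$ and $R=Q/2$.

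With probability $1/4$, the two unlabeled outputs are linearly independent and orthogonal to $e_1$. The unique minimizer $\hat P$ then projects on their span, so $\|\hat P\hat h-h\|_\rho\ge Q/2$. The right side of \eqref{eq:main} is $Q$ times $O(n^{-1/4})+\sqrt{q_r2^{-r}}$, a factor that does not depend on $Q$. Since $q_r=O(r)$, this factor is below $1/2$ for large $r$ and $n$. So \eqref{eq:main} fails with probability at least $1/4>4\delta$. Yet without the factor $Q^2$, condition \eqref{eq:cond} reads $2^r\le Q^2/(9\log40)$, which holds for large $Q$.
\end{remark}

\section{CONCLUSION}

The OEL bound concerns the reconstruction error of a projection, and that projection is defined by minimizing an empirical reconstruction error. Using this optimality directly removes the need to control the spectrum of the empirical mixed covariance. The regression then affects the learned subspace only through its error on the training inputs, and four applications of one classical inequality supply all the probability in the proof.

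\begin{thebibliography}{99}

\bibitem[Blanchard et~al.(2007)]{blanchard2007}
G.~Blanchard, O.~Bousquet and L.~Zwald. Statistical properties of kernel principal component analysis. \emph{Machine Learning}, 66:259--294, 2007.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Brogat-Motte et~al.(2020)]{oel}
L.~Brogat-Motte, A.~Rudi, C.~Brouard, J.~Rousu and F.~d'Alch\'e-Buc. Learning output embeddings in structured prediction. arXiv:2007.14703, 2020.

\bibitem[Brogat-Motte et~al.(2022)]{brogat2022}
L.~Brogat-Motte, A.~Rudi, C.~Brouard, J.~Rousu and F.~d'Alch\'e-Buc. Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958, 2022.

\bibitem[Brouard et~al.(2016)]{brouard2016}
C.~Brouard, M.~Szafranski and F.~d'Alch\'e-Buc. Input output kernel regression: supervised and semi-supervised structured output prediction with operator-valued kernels. \emph{JMLR}, 17, 2016.

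\bibitem[Caponnetto and De~Vito(2007)]{caponnetto2007}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7(3):331--368, 2007.

\bibitem[Ciliberto et~al.(2016)]{ciliberto2016}
C.~Ciliberto, A.~Rudi and L.~Rosasco. A consistent regularization approach for structured prediction. In \emph{NIPS}, 2016. arXiv:1605.07588.

\bibitem[Milbradt and Wahl(2019)]{milbradt2019}
C.~Milbradt and M.~Wahl. High-probability bounds for the reconstruction error of PCA. arXiv:1909.10787, 2019.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22(4):1679--1706, 1994.

\bibitem[Rei\ss{} and Wahl(2020)]{reiss2020}
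M.~Rei\ss{} and M.~Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48(2), 2020. arXiv:1609.03779.

\bibitem[Rudi et~al.(2013)]{rudi2013}
A.~Rudi, G.~D. Canas and L.~Rosasco. On the sample complexity of subspace learning. In \emph{NIPS}, 2013. Extended version: arXiv:1408.5032.

\bibitem[Smale and Zhou(2007)]{smale2007}
S.~Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constr. Approx.}, 26(2):153--172, 2007.

\bibitem[Weston et~al.(2003)]{weston2003}
J.~Weston, O.~Chapelle, A.~Elisseeff, B.~Sch\"olkopf and V.~Vapnik. Kernel dependency estimation. In \emph{Advances in Neural Information Processing Systems 15}, 2003.

\end{thebibliography}

\section{Supplementary Materials}

Subsection~\ref{sec:not} fixes notation and states the one inequality we import. Subsection~\ref{sec:lem} treats the subspace and then the regression. Subsection~\ref{sec:thm} combines them.

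\subsection{Notations and definitions}\label{sec:not}

\paragraph{Bernstein's inequality.} Let $\xi_i$ be finitely many independent random vectors in a separable Hilbert space, with $\|\xi_i\|\le b$ almost surely and $\sum_i\E\|\xi_i\|^2\le s^2$. With probability at least $1-\delta$,
\begin{equation}\label{eq:bern}
\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|\le s\sqrt{2\ell}+b\ell\le(s+b)\ell .
\end{equation}
This is Theorem~3.4 of \citet{pinelis1994}, applied to centered increments bounded by $2b$. The usual inversion of its Bennett-type tail \citep[Chapter~2]{blm} gives $s\sqrt{2\ell}+2b\ell/3$.

\paragraph{Ridge operators.} We put
\[
a=\frac{\kappa}{\sqrt{\lambda n}},\qquad B=\min\Big\{R,\frac Q{\sqrt\lambda}\Big\},\qquad
H_S=HS(S+\lambda)^{-1}\quad\text{for }S\in\{\Sigma,\Sigma_n\}.
\]
The conditional mean of $\hat h$ given $x_1,\dots,x_n$ is $\bar h=\sum_i\alpha_i(\cdot)h(x_i)=H_{\Sigma_n}\phi$. For a Hilbert--Schmidt operator $A$ we have $\|A\phi\|_\rho=\|A\Sigma^{1/2}\|_{\HS}$ and $\|A\phi\|_n=\|A\Sigma_n^{1/2}\|_{\HS}$. In particular $\|HS^{1/2}\|_{\HS}\le Q$ almost surely. The operators $S(S+\lambda)^{-1}$, $\lambda(S+\lambda)^{-1}$ and $2\sqrt\lambda\,S^{1/2}(S+\lambda)^{-1}$ are contractions that commute with $S$. Hence
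\begin{equation}\label{eq:filter}
\|H_S\|_{\HS}\le B,\qquad
\|(H-H_S)S^{1/2}\|_{\HS}\le\min\{Q,\tfrac12R\sqrt\lambda\},\qquad
\|\Pi\bar h\|_n\le\|\Pi h\|_n
\end{equation}
for every projection $\Pi$ on $\Hy$.

\subsection{Lemmas}\label{sec:lem}

We begin with the subspace.

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
If $c=1$ then $\hat P$ minimizes $F$. Assume $c<1$, and put $W_\tau=W+\tau I$ and $\mathcal N=\tr(WW_\tau^{-1})$.

\step{Deviation} The operators $\xi_j=\frac{1-c}mW_\tau^{-1/2}\psi(y'_j)\otimes\psi(y'_j)$ satisfy $\|\xi_j\|_{\HS}\le\sqrt\tau/\ell$ and $\sum_j\E\|\xi_j\|_{\HS}^2\le\tau\mathcal N/\ell$. By \eqref{eq:bern}, on an event of probability at least $1-\delta$ that does not depend on $p$,
\[
\eta:=\|W_\tau^{-1/2}(W-W_m)\|_{\HS}\le\sqrt{2\tau\mathcal N}+\sqrt\tau .
\]
We have both $WW_\tau^{-1}\preceq I$ and $WW_\tau^{-1}\preceq W/\tau\preceq M_c/\tau$. Splitting the trace along $P_*$ and $P_*^\perp$ gives $\tau\mathcal N\le p\tau+\tr(P_*^\perp M_c)=\eps_p^2$. Since also $\tau\le\eps_p^2$, we get $\eta\le\frac52\eps_p$.

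\step{Optimality} Let $\Delta=\hat P^\perp-P_*^\perp$ and $z=F(\hat P)+F(P_*)$. Then $\|\Delta\|_{\HS}^2=2p-2\tr(P_*\hat P)\le2p$. Also $\|\Delta W^{1/2}\|_{\HS}\le z$, because $\|P^\perp W^{1/2}\|_{\HS}\le F(P)$ for every $P$. The optimality of $\hat P$ in \eqref{eq:obj} and Cauchy--Schwarz give
\[
F(\hat P)^2-F(P_*)^2\le\tr\big(\Delta(W-W_m)\big)\le\eta\,\|\Delta W_\tau^{1/2}\|_{\HS}\le\tfrac52\eps_p\sqrt{z^2+2p\tau}.
\]

\step{Conclusion} If $z\le3\eps_p$, the claim is immediate. Otherwise $p\tau\le\eps_p^2\le z^2/9$, and dividing by $z$ gives $F(\hat P)-F(P_*)\le\frac52\sqrt{11/9}\,\eps_p\le3\eps_p$.
\end{proof}

For the regression we use the classical split into noise and bias given the inputs; see \citet{mourtada2022} for an elementary treatment in expectation. The resolvent identity in the bias step is in the manner of \citet{smale2007}.

\begin{lemma}[Kernel ridge regression]\label{lem:krr}
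Let Assumption 2 hold and let $\lambda\le\kappa^2$. With probability at least $1-3\delta$:
\begin{enumerate}
\item[(i)] $\big|\|A\phi\|_\rho-\|A\phi\|_n\big|\le\sqrt{u_n}\,\|A\|_{\HS}$ for all Hilbert--Schmidt $A:\Hx\to\Hy$;
\item[(ii)] $\|\hat h-\bar h\|_\rho$ and $\|\hat h-\bar h\|_n$ are at most $\frac32\ell aQ$;
\item[(iii)] $\|\bar h-h\|_\rho\le\frac12R\sqrt\lambda+3\ell a\,(Q+B\sqrt{u_n})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each item uses \eqref{eq:bern} at most once.

\step{Bound (i)} Take $\xi_i=\frac1n\phi(x_i)\otimes\phi(x_i)$ and $s=b=\kappa^2/\sqrt n$. This gives $\|\Sigma-\Sigma_n\|_{\HS}\le u_n$. The squares of the two norms therefore differ by $|\tr(A(\Sigma-\Sigma_n)A^*)|\le u_n\|A\|_{\HS}^2$, which implies (i).

\step{Bound (ii)} Condition on $x_1,\dots,x_n$. For every $x$,
\[
\sum_i\alpha_i(x)^2=\tfrac1n\|\Sigma_n^{1/2}(\Sigma_n+\lambda)^{-1}\phi(x)\|^2\le a^2/4 .
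\]
In the Hilbert norm $(\|\cdot\|_\rho^2+\|\cdot\|_n^2)^{1/2}$, the independent functions $\xi_i=\alpha_i(\cdot)\psi(y_i)$ thus satisfy $\sum_i\|\xi_i\|^2\le a^2Q^2/2$. Their centered sum is $\hat h-\bar h$. Apply \eqref{eq:bern} with $s=b=\frac34aQ$.

\step{Bound (iii)} If $a\ge1$, then (i) and \eqref{eq:filter} give
$\|\bar h-h\|_\rho\le\|h\|_\rho+\|\bar h\|_n+B\sqrt{u_n}\le2Q+B\sqrt{u_n}$, which suffices.

Let $a<1$ and put $T=H-H_\Sigma=\lambda H(\Sigma+\lambda)^{-1}$. Then
\[
h-\bar h=\lambda H(\Sigma_n+\lambda)^{-1}\phi=T\phi+D\phi,\qquad D=T(\Sigma-\Sigma_n)(\Sigma_n+\lambda)^{-1}.
\]
By \eqref{eq:filter}, $\|T\phi\|_\rho\le\min\{Q,\frac12R\sqrt\lambda\}\le B\sqrt\lambda$. Almost surely, $\|T\phi(X)\|$ is at most $\kappa R$, and also at most $Q+\kappa B\le2\kappa Q/\sqrt\lambda$ because $\lambda\le\kappa^2$. So it is at most $2\kappa B$. We may therefore apply \eqref{eq:bern} to $\xi_i=\frac1nT\phi(x_i)\otimes\phi(x_i)$ with $s=a\lambda B$ and $b=2a^2\lambda B\le2s$, and obtain
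\[
\|T(\Sigma-\Sigma_n)\|_{\HS}\le3\ell a\lambda B .
\]
It follows that $\|D\|_{\HS}\le3\ell aB$ and $\|D\phi\|_n\le\frac32\ell aB\sqrt\lambda\le3\ell aQ$. By (i), $\|D\phi\|_\rho\le3\ell a(Q+B\sqrt{u_n})$. Adding $\|T\phi\|_\rho\le\frac12R\sqrt\lambda$ gives (iii).
\end{proof}

\subsection{Theorem}\label{sec:thm}

\begin{proof}[Proof of Theorem~\ref{thm}]
The conclusions of Lemmas~\ref{lem:sub} and~\ref{lem:krr} hold together with probability at least $1-4\delta$. We work on that event.

\step{Bound on the reconstruction term} Put $\beta=\frac32\ell aQ+R\sqrt{u_n}$. For any projection $P$, item (i) with $A=P^\perp H$, item (ii) and \eqref{eq:filter} give
\begin{align*}
\|P^\perp h\|_\rho&\le\|P^\perp h\|_n+R\sqrt{u_n}\le\|P^\perp\hat h\|_n+\beta+\tfrac12R\sqrt\lambda,\\
\|P^\perp\hat h\|_n&\le\|P^\perp\bar h\|_n+\tfrac32\ell aQ\le\|P^\perp h\|_\rho+\beta .
\end{align*}
For $w\ge0$, the map $v\mapsto\sqrt{cv^2+w}$ is nondecreasing and $\sqrt c$-Lipschitz on $[0,\infty)$. Hence
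\[
\mathcal E(\hat P)\le F(\hat P)+\sqrt c\,\beta+\tfrac12R\sqrt\lambda,\qquad F(P_*)\le\mathcal E(P_*)+\sqrt c\,\beta .
\]
Lemma~\ref{lem:sub} links these two inequalities, and $\mathcal E(P_*)\le\eps_p$. With \eqref{eq:jensen},
\[
\|\hat P^\perp h\|_\rho\le4\eps_p+2\sqrt c\,\beta+\tfrac12R\sqrt\lambda .
\]

\step{Bound on the sum} Items (ii) and (iii) bound the regression term of \eqref{eq:split}. Adding the two terms, we have for every $p$
\begin{equation}\label{eq:oracle}
\|\hat P\hat h-h\|_\rho\le\ell a\,(8Q+3B\sqrt{u_n})+R\sqrt\lambda+\big(4\eps_p+2R\sqrt{c\,u_n}\big).
\end{equation}

\step{Conclusion} It remains to match the constants. Since $B^2\le QR/\sqrt\lambda$, we have $B^2u_n\le4QR\,\ell\kappa a\le(Q+R)^2\ell\kappa a$. As $\ell>2$, the first term of \eqref{eq:oracle} is at most
\[
4\ell^2a\,(1+2\sqrt{\kappa a})(Q+R)=C\,\frac{Q+R}{\sqrt{\lambda n}}\,\ell^2\le C\,\frac{Q+R}{\sqrt{\lambda n}}\log^2\frac{10}\delta .
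\]
Next, $\ell\le2\log(m/\delta)$ and $t_n\ge10R^2u_n$, so \eqref{eq:cond} makes both $\tau$ and $cR^2u_n$ at most $\frac12\Omega p^{-r}$. Assumption~1 gives $\sum_{j>p}\sigma_j\le\Omega p^{1-r}/(r-1)$. Thus $\eps_p^2$ and $cR^2u_n$ are both at most $\Omega p^{1-r}(\frac1{r-1}+\frac12)$, and
\[
\big(4\eps_p+2R\sqrt{c\,u_n}\big)^2\le18\,\frac{r+1}{r-1}\,\Omega p^{1-r}.
\]
Finally, put $\theta=1/r$. Log-convexity of $\Gamma$ gives $(1-\theta)\Gamma(1-\theta)\Gamma(\theta)=\Gamma(2-\theta)\Gamma(\theta)\ge\Gamma(1)^2=1$. Convexity and $\Gamma'(2)=0.42\ldots<\frac12$ give $\Gamma(1+\theta)\ge(1+\theta)/2$. So $q_r\ge18\frac{1+\theta}{1-\theta}=18\frac{r+1}{r-1}$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Inequality \eqref{eq:oracle} was obtained without \eqref{eq:cond}. For $\lambda=\kappa^2/\sqrt n$, each of $a$, $\sqrt\lambda$ and $\sqrt{u_n}$ is $O(n^{-1/4})$. Moreover $B\le R$ and $\eps_p^2\le(1-c)Q^2\ell p/m+\Omega p^{1-r}/(r-1)$.
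\end{proof}

\end{document}
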